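# A Short Proof of the Mixing Rate Bound for Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Chen, Singh and Guestrin on gradient boosting for tree-shaped conditional random fields (CRFs). The theorem bounds the absolute row sums of the Hessian by its diagonal entries, with factors built from Markov chain mixing rates. We sample the CRF while cutting its edges at random. Only the part still attached to a given potential contributes to its row, so the theorem follows from one triangle inequality, for node and edge potentials at once. We also show that the convergence statement originally deduced from the theorem is false without a further hypothesis, and we prove a corrected version.

## 1 Introduction

Conditional random fields [10] model a collection of dependent labels through potential functions on the nodes and edges of a graph. Gradient boosting can learn these functions from data [4]. Second order boosting needs a diagonal substitute for the Hessian, which is dense because the labels are correlated.

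Chen, Singh and Guestrin [2] found such a substitute for trees. Their main result, stated for nodes and edges as their Theorems 4.1 and 4.2, bounds each row of the Hessian using products of mixing rates along paths. Their proof converts row sums into total variation distances, proves a contraction inequality, iterates it, and evaluates the initial distance. A further argument reduces edges to nodes.

In this paper, we prove the result without those intermediate statements. Each row has a trivial bound, whose factor is twice the number of nodes or edges in the tree. We show that the mixing rate bound is this trivial bound applied to a random subtree. The subtree comes from Doeblin's classical splitting of a transition matrix, which we write out in full. The proof covers every finite tree, all finite label sets and arbitrary potentials, with constants no larger than those of [2].

## 2 Overview of Method

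**Model Formalization** Fix an input $x$, which we usually omit from the notation. Each node $v$ of a finite tree carries a label $y_v$ from a finite set. A *block* is a node $\{v\}$ or an edge $\{u,v\}$. An index $j$ specifies a block $B_j$ and a labeling of it, and $\mu_j(y)$ is the indicator of that labeling. The indicators on any one block therefore sum to one. The CRF with real-valued potentials $\phi_j$ is

$$P(y)\propto\exp\Big(\sum_j\phi_j(x)\mu_j(y)\Big).\tag{1}$$

When the tree is rooted at a block $R$, each node $v\notin R$ has a parent $\mathrm{pa}(v)$, its neighbor toward $R$. We have the usual factorization

$$P(y)=P(y_R)\prod_{v\notin R}P(y_v\mid y_{\mathrm{pa}(v)}).\tag{2}$$

Indeed, given all other labels, a leaf outside $R$ depends only on its parent. Summing it out leaves a CRF on a smaller tree, and we repeat until only $R$ remains.

**The Required Bound** Write $p_j=\mathbb E\mu_j$. The Hessian of the negative log-likelihood is $\mathbf H_{ij}=\mathbb E[\mu_i\mu_j]-p_ip_j$. Let $\mathcal B$ be a family of blocks, such as all nodes or all edges, and let $\mathcal U=\{j:B_j\in\mathcal B\}$. We seek factors $\gamma_i$ with

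$$\sum_{j\in\mathcal U}|\mathbf H_{ij}|\le\gamma_i\mathbf H_{ii}.\tag{3}$$

For adjacent nodes $u,v$, the mixing rate of [2] is

$$\alpha_{u,v}=1-\sum_b m_{u,v}(b),\qquad\text{where } m_{u,v}(b)=\min_aP(y_v=b\mid y_u=a).$$

For blocks $R,B$, let $\alpha(R,B)$ be the product of the rates along the shortest path from $R$ to $B$. This product is $1$ if the blocks meet.

**Our Approach** Fix $i$ and put $X=\mu_i-p_i$. Since $\mu_i$ is an indicator,

$$\mathbb EX=0,\qquad \mathbb E|X|=2p_i(1-p_i)=2\mathbf H_{ii},\qquad \mathbf H_{ij}=\mathbb E[X\mu_j].\tag{4}$$

By the triangle inequality, each block contributes at most $\mathbb E|X|$ to the row sum, which gives the trivial factor $\gamma_i=2|\mathcal B|$. A block that is independent of $X$ contributes nothing. We will sample $y$ so that a block $B$ is disconnected from $X$ with probability $1-\alpha(B_i,B)$.

## 3 Upper Bound Derivation using a Random Subtree

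In this section, we prove the bound for all types of potentials together.

**Theorem 3.1.** *For every family of blocks $\mathcal B$ and every index $i$, Eq. (3) holds with*

$$\gamma_i=2\sum_{B\in\mathcal B}\alpha(B_i,B).\tag{5}$$

*Proof.* Root the tree at $R=B_i$. For each edge from a parent $u$ to a child $v$, toss an independent coin: *keep* the edge with probability $\alpha_{u,v}$, and otherwise *cut* it. Draw $y_R$ from its marginal, independently of the coins. Then draw the other labels outward, choosing $y_v=b$ with probability

$$\frac{m_{u,v}(b)}{1-\alpha_{u,v}}\ \text{ if the edge is cut},\qquad \frac{P(y_v=b\mid y_u)-m_{u,v}(b)}{\alpha_{u,v}}\ \text{ if it is kept}.$$

Both are probability distributions (a case with zero denominator never occurs). Their average over the coin is $P(y_v=b\mid y_u)$, so $y$ has law $P$ by Eq. (2).

Let $C$ consist of $R$ and all nodes joined to it by paths of kept edges. Let $I_B$ be the indicator that $B$ meets $C$. This happens exactly when the shortest path from $R$ to $B$ is kept, so $\mathbb EI_B=\alpha(R,B)$.

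A node outside $C$ is either cut from its parent or has its parent outside $C$. Given the coins, the labels outside $C$ are therefore independent of $X$, which is a function of $y_R$ and still has mean zero. Hence $\mathbb E[X\mu_j(1-I_{B_j})]=0$, and Eq. (4) gives

$$\sum_{j\in\mathcal U}|\mathbf H_{ij}|=\sum_{j\in\mathcal U}\big|\mathbb E[X\mu_jI_{B_j}]\big|\le\sum_{B\in\mathcal B}\mathbb E\big[|X|\,I_B\big]=2\mathbf H_{ii}\sum_{B\in\mathcal B}\alpha(R,B).\tag{6}$$

The inequality uses that the indicators on a block sum to one. The last equality uses that $X$ is independent of the coins. □

Thus $\gamma_i$ is twice the expected number of blocks of $\mathcal B$ that meet the random subtree $C$.

## 4 Consequences for Gradient Boosting

In this section, we check that Theorem 3.1 contains the two theorems of [2] as they are stated there. For a simple path $q=(q(1),\dots,q(\mathrm{len}(q)))$, put $w(q,s)=\prod_{h=1}^{s-1}\alpha_{q(h),q(h+1)}$, so that $w(q,1)=1$.

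**Theorem 4.1** ([2, Theorem 4.1]). *Let $\mathcal B$ consist of all nodes, let $B_i=\{t\}$, and let $\mathcal Q$ be the set of paths starting at $t$. Then Eq. (3) holds with*

$$\gamma_i=2\Big(1+\sum_{q\in\mathcal Q}\sum_{s=2}^{\mathrm{len}(q)}w(q,s)\Big).$$

**Theorem 4.2** ([2, Theorem 4.2]). *Let $\mathcal B$ consist of all edges, let $B_i$ be an edge, and let $\mathcal Q$ be the set of paths starting at either of its endpoints without traversing it. Then Eq. (3) holds with*

$$\gamma_i=2\Big(1+\sum_{q\in\mathcal Q}\Big(1+\sum_{s=2}^{\mathrm{len}(q)}w(q,s)\Big)\Big).$$

*Proof of both theorems.* The term $B=B_i$ in Eq. (5) is the leading $1$. Any other block of $\mathcal B$ lies on a maximal path $q\in\mathcal Q$, as $\{q(s)\}$ with $s\ge2$ in the node case, or as $\{q(s),q(s+1)\}$ with $s\ge1$ in the edge case. In both cases $\alpha(B_i,B)=w(q,s)$. Distinct blocks give distinct pairs $(q,s)$, and all remaining terms are nonnegative. □

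The argument applies whether $\mathcal Q$ is read as all paths or only the maximal ones. This completes the proof of the main result, and nothing below is needed for it.

**Relation to the Contraction Inequality** Theorem 3.1 of [2] states that, for a Markov chain $y_t\to y_s\to y_v$,

$$\|P(y_v\mid y_t=k)-P(y_v)\|_{tv}\le\alpha_{s,v}\,\|P(y_s\mid y_t=k)-P(y_s)\|_{tv}.$$

We did not use this inequality, but our argument also yields it. For any mean-zero function $X$ of $y_R$, the proof of Eq. (6) gives $\sum_{j\in\mathcal U}|\mathbb E[X\mu_j]|\le\mathbb E|X|\sum_{B\in\mathcal B}\alpha(R,B)$. Apply this to the two-node model $(y_s,y_v)$ with $R=\{s\}$, $\mathcal B=\{\{v\}\}$ and $X=P(y_s\mid y_t=k)/P(y_s)-1$.

**Convergence Analysis** For training data $\mathcal D$ and a regularizer $\Omega$, the objective is $L(\phi)=-\sum_{(y,x)\in\mathcal D}\ln P(y\mid x)+\Omega(\phi)$. The gradient of one loss term is $\mathbf G_i=p_i-\mu_i(y)$. Algorithm 1 of [2] alternates between node and edge potentials. Among the admissible updates $\delta$ supported on $\mathcal U$, it minimizes

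$$S(\delta)=\sum_{(y,x)\in\mathcal D}\sum_{i\in\mathcal U}\big[\mathbf G_i\delta_i(x)+\gamma_i\mathbf H_{ii}\delta_i(x)^2\big]+\Omega(\phi+\delta)-\Omega(\phi),\tag{7}$$

and it then sets $\phi\leftarrow\phi+\epsilon\delta$.

Theorem 4.3 of [2] asserts that $L$ converges whenever $\epsilon\le1$. Its proof drops a Taylor remainder, and the assertion fails in that generality.

**Proposition 4.1.** *For every fixed $\epsilon\in(0,1]$, there is a one-node problem with $\Omega=0$ on which the algorithm, started at $\phi=0$, has $L\to\infty$.*

The assertion becomes true for convex regularizers once the size of each update is controlled.

**Proposition 4.2.** *Let $\Omega$ be convex and nonnegative, and let $\delta=0$ be admissible. At each step, take $\epsilon\in(0,1]$ small enough that $\epsilon\sum_{i\in\mathcal U}\delta_i(x)(\mu_i(y')-p_i)\le1$ for every training input $x$ and every labeling $y'$. Then the values of $L$ are nonincreasing and converge.*

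Both proofs are in the supplementary material. Proposition 4.2 does not claim that the limit is a minimum.

## 5 Related Work

The mixing rate bound and its use in boosting are due to Chen, Singh and Guestrin [2], whose proof is the only earlier one we have seen. A conference version with Taskar [3] describes the same approach in its abstract. We have not consulted its full text, and all our comparisons and corrections refer to [2].

The proof in [2] uses five auxiliary statements (Lemmas 3.1–3.3, Theorem 3.1 and Corollary 3.1), followed by separate node and edge arguments in Appendix D. Working with the centered indicator $X$ removes the three lemmas. The probability that a path is kept replaces the contraction inequality and its iteration. Rooting at a block removes both extra steps of the edge case, namely the reduction of pair marginals to node marginals and the comparison of node and edge probabilities.

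The tools we use are classical. The quantity $1-\alpha_{u,v}$ is Doeblin's coefficient [6], and realizing it by a coin toss is the splitting construction of Markov chain theory [1, 12]. The same minima $m_{u,v}$ are subtracted algebraically in [2]. Expressing correlations through connectivity goes back to Fortuin and Kasteleyn [8]; see also [7] for the Ising model on trees.

The closest general results are percolation bounds for Bayesian networks. Polyanskiy and Wu [13, Theorem 8] prove one for Dobrushin's coefficient [5], and Makur and Singh [11, Theorem 6] prove one for Doeblin's. Either could supply the decay estimate in [2], but both are proved with simultaneously maximal couplings, and the translation to Hessian rows would still be required. Our contribution is to apply the splitting directly to a row of the Hessian, as in Eq. (6). This needs a single sample and no comparison of distributions.

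That Newton boosting can diverge is known, and Zozoulenko et al. [15] give a regularized remedy. Proposition 4.2 follows the familiar idea of limiting how much the curvature can change in one step, used for LogitBoost in [14].

## 6 Examples

In this section, we examine the tightness of Eq. (5) for node potentials.

**Independent Labels** Every rate is zero, so every edge is cut and $C$ is a single node. We obtain $\gamma_i=2$, the case that [2] identifies with LogitBoost [9].

**Ferromagnetic Potts Models** Let $P(y)\propto\exp\big(\sum_{\{u,v\}}J_{uv}\mathbf 1(y_u=y_v)\big)$, with all $J_{uv}\ge0$ and a common set of at least two labels. A kept edge now copies the parent's label, so all of $C$ carries the label of the root. For each node index $j$, the variable $X\mu_jI_{B_j}$ then takes at most one nonzero value, and Eq. (6) is an equality. The node bound is therefore attained on every tree.

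## 7 Conclusion

In this paper, we proved the mixing rate bound for tree-shaped CRFs with one sampling procedure and one triangle inequality. The proof treats nodes and edges together and identifies the factor $\gamma_i$ as twice an expected count of blocks. It would be interesting to find an equally direct argument, with efficiently computable factors, for graphs with cycles.

## Supplementary Material

### A Proof for Proposition 4.1

*Proof.* Choose an integer $K\ge2$ such that $\epsilon\sinh z\ge12z$ for all $z\ge\ln K$. Take one node with labels $0,1,\dots,K$ and a single input, and allow arbitrary constant updates. The data contain label $0$ exactly $K$ times and every other label once. Here $\gamma_i=2$.

By symmetry, the labels $1,\dots,K$ always have equal potentials. Put $p=P(y=0)$, $r=(1-p)/K$ and

$$\theta=\ln\frac p{1-p}=\phi_0-\phi_1-\ln K.$$

Minimizing Eq. (7) gives

$$\delta_0=-\frac{p-1/2}{4p(1-p)}=-\frac{\sinh\theta}4,\qquad\delta_1=\frac{p-1/2}{4Kr(1-r)}.$$

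These have opposite signs. Whenever $|\theta|\ge\ln K$, the next value $\theta'=\theta+\epsilon(\delta_0-\delta_1)$ therefore satisfies

$$|\theta'|\ge\frac\epsilon4\sinh|\theta|-|\theta|\ge2|\theta|.$$

Initially $|\theta|=\ln K$, so $|\theta|\to\infty$. It follows that $L\ge-K\ln\big(p(1-p)\big)\ge K|\theta|\to\infty$. □

In [2], $\mathbf G$ is printed with the opposite sign, and Eq. (8) there has a factor $\frac12$ on the quadratic term that Algorithm 1 omits. These variants reverse or double the step, so the same estimate applies to them.

### B Proof for Proposition 4.2

*Proof.* Fix a training pair $(y,x)$. Let $W=\sum_{i\in\mathcal U}\delta_i(\mu_i(y')-p_i)$, where $y'$ is drawn from the current model. Then $\mathbb EW=0$ and $\epsilon W\le1$. As in Appendix A of [2], the symmetry of $\mathbf H$, the inequality $2|\delta_i\delta_j|\le\delta_i^2+\delta_j^2$ and Eq. (3) give

$$\mathbb EW^2=\sum_{i,j\in\mathcal U}\mathbf H_{ij}\delta_i\delta_j\le\sum_{i,j\in\mathcal U}|\mathbf H_{ij}|\delta_i^2\le\sum_{i\in\mathcal U}\gamma_i\mathbf H_{ii}\delta_i^2.$$

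By Eq. (1), the update changes $-\ln P(y\mid x)$ by exactly $\epsilon\sum_{i\in\mathcal U}\mathbf G_i\delta_i+\ln\mathbb Ee^{\epsilon W}$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\ln\mathbb Ee^{\epsilon W}\le\epsilon^2\,\mathbb EW^2\le\epsilon\,\mathbb EW^2.$$

Convexity gives $\Omega(\phi+\epsilon\delta)-\Omega(\phi)\le\epsilon[\Omega(\phi+\delta)-\Omega(\phi)]$. Summing the loss changes over the data and adding this inequality, we obtain

$$L(\phi+\epsilon\delta)-L(\phi)\le\epsilon S(\delta)\le\epsilon S(0)=0.$$

The values of $L$ are nonincreasing and nonnegative, so they converge. □
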